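# ProxSkip for Stochastic Variational Inequalities: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Loizou [12] extended the ProxSkip method of Mishchenko et al. [11] to regularized stochastic variational inequality problems (VIPs), and proved linear convergence to a neighborhood of the solution. Their analysis writes out a Lyapunov function for each outcome of the method's coin flip, bounds one outcome by firm nonexpansiveness, and then recombines the two.

This note gives a simpler proof of their theorem, with the same Lyapunov function and the same constants. The iterate minus the scaled control variate is the same for both outcomes of the coin. The coin therefore affects the Lyapunov function only through one inner product, and the cost of skipping can be computed in one line.

## 1. Introduction

Regularized variational inequalities give a common formulation of composite minimization, minimax optimization and their federated versions. The problem is to find $x^*\in\mathbb{R}^d$ with

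$$\langle F(x^*),x-x^*\rangle+R(x)-R(x^*)\ge 0\qquad\text{for all }x\in\mathbb{R}^d, \tag{1}$$

for an operator $F:\mathbb{R}^d\to\mathbb{R}^d$ and a regularizer $R:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$. An algorithm accesses $F$ through stochastic estimates, and $R$ through

$$\mathbf{prox}_{\lambda R}(z)\triangleq\operatorname*{argmin}_{y\in\mathbb{R}^d}\Big\{R(y)+\frac1{2\lambda}\|y-z\|^2\Big\},\qquad\lambda>0.$$

ProxSkip [11] evaluates this map only with probability $p$ at each iteration. The main theorem of Zhang and Loizou [12, Theorem 1] shows that, for problem (1), $p$ can be taken small without weakening the guaranteed rate. In federated learning, each skipped evaluation saves a round of communication.

**Main Contributions**

- We prove Theorem 1 of [12] in full. The only property of the proximal map that we use is its optimality condition, whose short proof is included.
- We replace the central part of the known argument by an identity that holds whether or not the proximal step is skipped. This removes the fixed-point characterization of $x^*$, the firm nonexpansiveness lemma, and the recombination of the two outcomes.

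The theorem is due to [12], and our treatment of the sampling noise is the standard one [2, 8]. Section 4 compares the proof with earlier ones and credits its ingredients.

## 2. Preliminaries

We use the following hypotheses from [12].

**Assumption 1 (Main Settings)** *Problem (1) has a solution $x^*$, and:*

1. *There is $\mu>0$ such that $\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x$.*
2. *$R$ is proper, convex and lower semicontinuous.*

The estimator $g(x;\xi)$ satisfies $\mathbb{E}[g(x;\xi)]=F(x)$ for all $x$, and $\sigma^2\triangleq\mathbb{E}\|g(x^*;\xi)-F(x^*)\|^2<\infty$.

**Assumption 2 (Expected Cocoercivity)** *There is $L>0$ such that, for all $x$,*

$$\mathbb{E}\|g(x;\xi)-g(x^*;\xi)\|^2\le L\langle F(x)-F(x^*),x-x^*\rangle .$$

Zhang and Loizou also assume that $x^*$ is unique and that $F$ is star-cocoercive. We will not need to invoke either property.

## 3. Algorithm: ProxSkip-VIP

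We recall the method of [12]. The samples $\xi_t$ and the coins $\theta_t$ are all independent.

---
**Algorithm 1** ProxSkip-VIP

**Input:** $x_0,h_0\in\mathbb{R}^d$, parameters $\gamma_1,\gamma_2,\gamma_3>0$ and $p\in(0,1]$, horizon $T$

**For** $t=0,\dots,T-1$:

1. Set $\hat x_{t+1}=x_t-\gamma_1\big(g(x_t;\xi_t)-h_t\big)$.
2. Draw $\theta_t\in\{0,1\}$ with $\mathbb{P}(\theta_t=1)=p$.
3. If $\theta_t=1$, set $x_{t+1}=\mathbf{prox}_{\gamma_2R}(\hat x_{t+1}-\gamma_2h_t)$. Otherwise set $x_{t+1}=\hat x_{t+1}$.
4. Set $h_{t+1}=h_t+\gamma_3(x_{t+1}-\hat x_{t+1})$.

**Output:** $x_T$

---

When $\gamma_3=1/\gamma_2$, line 4 can be rearranged as

$$x_{t+1}-\gamma_2h_{t+1}=\hat x_{t+1}-\gamma_2h_t. \tag{2}$$

The right-hand side is fixed before the coin is flipped. Our proof rests on this observation.

### 3.1. Convergence Analysis

**Theorem 1 (Convergence of ProxSkip-VIP [12])** *Suppose that Assumptions 1 and 2 hold. Take $p\in(0,1]$ and $0<\gamma\le\frac1{2L}$, and run Algorithm 1 with $\gamma_1=\gamma$, $\gamma_2=\gamma/p$ and $\gamma_3=1/\gamma_2$. Define*

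$$V_t\triangleq\|x_t-x^*\|^2+\gamma_2^2\|h_t-F(x^*)\|^2 .$$

*Then, for every $T\ge0$,*

$$\mathbb{E}[V_T]\le\big(1-\min\{\gamma\mu,p^2\}\big)^TV_0+\frac{2\gamma^2\sigma^2}{\min\{\gamma\mu,p^2\}}. \tag{3}$$

This covers the whole range $0<\gamma<\min\{1/\mu,1/(2L)\}$ stated in [12].

The proof is in Appendix B. It writes $V_{t+1}=\|a\|^2+\|b\|^2$ as $\|a-b\|^2+2\langle a,b\rangle$, where $a$ is the error of the iterate and $b$ is the scaled error of the control variate. By (2), the square does not depend on the coin. The inner product is nonpositive after a proximal step and is known explicitly after a skipped one.

The complexity bounds of [12] follow as usual (Appendix C).

**Corollary 2** *In the setting of Theorem 1, let $0<\epsilon<2V_0$ and choose*

$$K=\max\Big\{1,\frac{2L}{\mu},\frac{4\sigma^2}{\mu^2\epsilon}\Big\},\qquad\gamma=\frac1{\mu K},\qquad p=\frac1{\sqrt K}.$$

*Then $\mathbb{E}[V_T]\le\epsilon$ for $T=\lceil K\ln(2V_0/\epsilon)\rceil$, and the expected number of proximal evaluations is at most $\sqrt K\ln(2V_0/\epsilon)+1$.*

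**Deterministic case.** With exact evaluations of $F$ we have $\sigma=0$, so (3) gives linear convergence to $x^*$ itself.

## 4. Connection with Federated Learning

Suppose that $n$ clients hold operators $f_1,\dots,f_n$. Following [12, 13], give each client its own copy of the variable and set $F(x_1,\dots,x_n)=(f_1(x_1),\dots,f_n(x_n))$. Let $R$ be the indicator function of the subspace $S=\{x_1=\dots=x_n\}$. The proximal map is then averaging, and Algorithm 1 becomes the method ProxSkip-VIP-FL of [12]. When this problem satisfies Assumptions 1 and 2, Corollary 2 bounds the expected number of communication rounds.

Here the inner product in our proof vanishes after each communication. Indeed, $x_{t+1}$ and $x^*$ lie in $S$, while $h_{t+1}$ and $F(x^*)$ are orthogonal to $S$, by (2) and (1) respectively. So the estimate for skipping, inequality (6) below, is an equality in the federated setting.

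**Comparison with Existing Literature** The simplest earlier proof that we know is that of Mishchenko et al. [11], adapted to VIPs in [12, 13] and used again in the recent accounts [3, 9]. It also passes through (6). Table 1 compares the two routes to that inequality. From there on, the proofs agree.

| | Proof in [12], following [11] | This note |
|---|---|---|
| Use of the solution | Converted to a proximal fixed point (Lemma 4) | Inequality (1) at one point |
| Use of the proximal map | Firm nonexpansiveness (Lemma 5), after rewriting the control error as a difference of residuals (Eq. 20) | Optimality condition at one point |
| Averaged over the coin | Four squared norms (Eq. 19) | One inner product |
| Squares expanded | Four (Lemma 4, Eq. 14, Eq. 21, Eq. 23) | Two, both in (6) |

Table 1: Two derivations of (6). Numbers in the middle column refer to [12]. Both counts take the optimality condition of the proximal map as given, since firm nonexpansiveness is itself derived from it.

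Other analyses have different aims. RandProx [4] recovers the factor $1-p^2$ for minimization from a general primal–dual theorem, formulated with convex conjugates and variance bounds for random operators. Hu and Huang [7] change the Lyapunov function to obtain better rates for small $p$. Guo et al. [6] prove linear speedup in the decentralized setting.

Our ingredients are classical. The variable $x-\gamma_2h$ comes from Minty's parametrization of a monotone graph [10]. Expanding its square and using monotonicity is the usual way to prove firm nonexpansiveness. Condat and Richtárik [5, Eq. (8)] use that expansion directly in their short analysis of Point-SAGA, for the functions whose proximal maps are evaluated. The step that we have not seen in earlier work is to apply it to skipped iterations as well, so that the coin drops out of the square.

# Supplementary Material

## Appendix A. A Useful Lemma

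The following is the textbook optimality condition for the proximal map (see, e.g., [1]).

**Lemma 3** *Let $R$ be proper, convex and lower semicontinuous, and let $\lambda>0$. If $y=\mathbf{prox}_{\lambda R}(y-\lambda h)$, then $\langle h,y-x\rangle\le R(x)-R(y)$ for all $x$.*

**Proof** The value $R(y)$ is finite, and we may assume that $R(x)$ is too. For $s\in(0,1]$, compare the minimizer $y$ with $y+s(x-y)$. Convexity of $R$ gives

$$0\le s\big(R(x)-R(y)\big)+s\langle h,x-y\rangle+\frac{s^2}{2\lambda}\|x-y\|^2 .$$

Divide by $s$ and let $s\to0$. ■

## Appendix B. Proof of Theorem 1

**Proof** Put $q=1-p$ and

$$a_t=x_t-x^*,\qquad b_t=\gamma_2\big(h_t-F(x^*)\big),\qquad w_t=a_t-\gamma\big(g(x_t;\xi_t)-F(x^*)\big).$$

Then $V_t=\|a_t\|^2+\|b_t\|^2$. Since $\gamma=p\gamma_2$, line 1 of the algorithm reads $\hat x_{t+1}-x^*=w_t+pb_t$. Hence, by (2), for either outcome of the coin,

$$a_{t+1}-b_{t+1}=w_t-qb_t. \tag{4}$$

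*Averaging over the coin.* If $\theta_t=0$, then $a_{t+1}=w_t+pb_t$ and $b_{t+1}=b_t$. If $\theta_t=1$, then $x_{t+1}=\mathbf{prox}_{\gamma_2R}(x_{t+1}-\gamma_2h_{t+1})$ by (2). Lemma 3 and (1) then give

$$\langle h_{t+1},a_{t+1}\rangle\le R(x^*)-R(x_{t+1})\le\langle F(x^*),a_{t+1}\rangle, \tag{5}$$

so $\langle a_{t+1},b_{t+1}\rangle\le0$ in this case. With the past and $\xi_t$ held fixed, we obtain

$$\begin{aligned}
\mathbb{E}_{\theta_t}[V_{t+1}]&=\mathbb{E}_{\theta_t}\big[\|a_{t+1}-b_{t+1}\|^2+2\langle a_{t+1},b_{t+1}\rangle\big]\\
&\le\|w_t-qb_t\|^2+2q\langle w_t+pb_t,b_t\rangle\\
&=\|w_t\|^2+(1-p^2)\|b_t\|^2,
\end{aligned} \tag{6}$$

because the terms in $\langle w_t,b_t\rangle$ cancel and $q^2+2pq=1-p^2$.

*Averaging over the sample.* Let $D_t=\langle F(x_t)-F(x^*),a_t\rangle$, so that $D_t\ge\mu\|a_t\|^2$ by Assumption 1. Add and subtract $g(x^*;\xi_t)$, and use $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ with Assumption 2. This gives $\mathbb{E}_{\xi_t}\|g(x_t;\xi_t)-F(x^*)\|^2\le2LD_t+2\sigma^2$. Since $g$ is unbiased and $2\gamma L\le1$,

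$$\mathbb{E}_{\xi_t}\|w_t\|^2\le\|a_t\|^2-2\gamma D_t+2\gamma^2LD_t+2\gamma^2\sigma^2\le(1-\gamma\mu)\|a_t\|^2+2\gamma^2\sigma^2. \tag{7}$$

*Conclusion.* Let $\tau=\min\{\gamma\mu,p^2\}\in(0,1]$. Combining (6) and (7) and taking full expectations yields

$$\mathbb{E}[V_{t+1}]\le(1-\tau)\,\mathbb{E}[V_t]+2\gamma^2\sigma^2 .$$

Iterating this and using $\sum_{k\ge0}(1-\tau)^k=1/\tau$ proves (3). ■

## Appendix C. Proof of Corollary 2

**Proof** The chosen parameters satisfy $\gamma\le1/(2L)$, $p\le1$ and $\gamma\mu=p^2=1/K$. Theorem 1 therefore gives

$$\mathbb{E}[V_T]\le e^{-T/K}V_0+\frac{2\sigma^2}{\mu^2K}\le\frac\epsilon2+\frac\epsilon2=\epsilon .$$

The expected number of proximal evaluations is $pT=T/\sqrt K\le\sqrt K\ln(2V_0/\epsilon)+1$. ■
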